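# A short proof of the convex hull description of the continuous knapsack set with two integer variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash, Günlük and Wolsey described the convex hull of the set defined by one knapsack inequality, with positive rational data, in two nonnegative integer variables and any number of bounded nonnegative continuous variables. Their description shows that, in every nontrivial facet, the coefficients of the continuous variables can be scaled to 0 or 1. We give a short proof of the full description. It consists of two elementary lemmas on lattice triangles and one application of the max-flow min-cut theorem, and it writes each point of the hull as a convex combination of at most three feasible points. We also prove, for the same set, their conjecture that separation requires only one sorting of the $m$ continuous variables and a check of $m+1$ relaxations.

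## 1 Introduction

This paper concerns the continuous knapsack set with two integer variables,

$$
S=\Big\{(x,y)\in\mathbb R^m\times\mathbb Z^2_+ \;:\; \sum_{i=1}^m x_i+cy\ge b,\ \ 0\le x\le u\Big\},
$$

where $b$, $c=(c_1,c_2)$ and $u$ are positive and rational. Let $M=\{1,\dots,m\}$. For $I\subseteq M$ we write $x(I)=\sum_{i\in I}x_i$ and $b_I=b-u(M\setminus I)$. Every point of $S$ satisfies $x(I)+cy\ge b_I$. This gives relaxations of $S$ of the form

$$
\begin{aligned}
P_{\ge}(t)&=\operatorname{conv}\{y\in\mathbb Z^2_+ : cy\ge t\},\\
Q(t,h)&=\operatorname{conv}\{(w,y)\in\mathbb R\times\mathbb Z^2_+ : w+cy\ge t,\ 0\le w\le h\},
\end{aligned}
$$

where $h>0$ may be infinite. Dash, Günlük and Wolsey [4, Theorem 5.1] proved that these relaxations suffice:

$$
\operatorname{conv}(S)=\big\{(x,y)\in\mathbb R^m\times\mathbb R^2 : x\le u,\ \ y\in P_\ge(b_\emptyset),\ \ (x(I),y)\in Q(b_I,\infty)\text{ for all }\emptyset\ne I\subseteq M\big\}. \tag{1}
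$$

We give a direct proof of (1). Given a point $(\bar x,\bar y)$ in the right-hand side, we construct points of $S$ that average to it. In Section 2 we choose their integer parts. These are the vertices of a lattice triangle of area $1/2$ that contains $\bar y$ and on which $cy$ varies as little as possible. The key fact is that this one triangle yields a valid inequality for $Q(t,\infty)$ for every $t$. In Section 3 we show that these inequalities are the cut conditions of a flow problem, whose solution supplies the continuous parts. This proves (1), and the only outside result used is the max-flow min-cut theorem.

In Section 4 we deduce the characterization of the facets of $\operatorname{conv}(S)$ given in [4], together with two results that were intermediate steps there. We then prove the separation conjecture stated in Section 5 of [4].

### 1.1 Related Literature

For one integer variable, Magnanti, Mirchandani and Vachani [8] described the convex hull of the single arc flow set, and Atamtürk and Rajan [2] gave a separation algorithm. Wolsey and Yaman [12] obtained a description of the same type as (1) for any number of integer variables with divisible coefficients. Agra and Constantino [1] showed how to list the facets of $P_\ge(t)$ and $Q(t,\infty)$ in polynomial time.

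The only earlier proof of (1) that we know is the one in [4]. It analyzes the feasible points on a facet, in four stages:

1. Aggregation and a parity argument reduce the problem to two continuous variables.
2. A case analysis of a lattice parallelogram excludes two distinct positive coefficients.
3. A separate argument determines the integer hull of a strip in $\mathbb R^2_+$.
4. A further case analysis removes the upper bound from $Q(t,h)$.

Our proof needs none of these stages, although it shares with [4] the use of empty lattice triangles and parallelograms. The bounds in [4] on the number of distinct coefficients for arbitrarily many integer variables are separate results, which we neither use nor reprove.

The tools we use are classical. Exchanging the diagonals of a lattice parallelogram is the standard flip of lattice triangulations; see Caputo et al. [3], and Mirebeau [10] for its connection with convex functions on a grid. In our setting a flip is a step of the Euclidean algorithm, whose use for two-variable knapsack problems goes back at least to Hirschberg and Wong [7]. Paat, Schlöter and Speakman [11] use updates of unimodular sets to minimize convex functions over $\mathbb Z^2$. Lemma 3.1 is a form of Gale's supply-demand theorem [6], and the threshold set in the proof of Theorem 4.3 follows the idea of [2].

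## 2 Rounding the integer variables

We call a triangle *unimodular* if its vertices lie in $\mathbb Z^2_+$ and its area is $1/2$. We always label its vertices $p,q,r$ so that $cp\le cq\le cr$, and we call $cr-cp$ its *width*. Every $y\in\mathbb R^2$ has unique barycentric coordinates, defined by

$$
y=\lambda_p(y)\,p+\lambda_q(y)\,q+\lambda_r(y)\,r,\qquad \lambda_p(y)+\lambda_q(y)+\lambda_r(y)=1.
$$

The functions $\lambda_v$ are affine, and they are nonnegative on the triangle. They take integer values on $\mathbb Z^2$, because $p-q$ and $r-q$ form a basis of $\mathbb Z^2$.

### 2.1 Reduced triangles

A unimodular triangle is *reduced* if

$$
cp=cq,\qquad\text{or}\qquad cq=cr,\qquad\text{or}\qquad p+r-q\notin\mathbb Z^2_+ .
$$

**Lemma 2.1.** *Every $\bar y\in\mathbb R^2_+$ lies in a reduced triangle.*

*Proof.* Some half of a unit square is a unimodular triangle containing $\bar y$. Since $c$ is rational, all widths are nonnegative integer multiples of a fixed positive number. We can therefore choose a unimodular triangle of least width among those containing $\bar y$.

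Suppose it is not reduced. Then $cp<cq<cr$ and $s=p+r-q\in\mathbb Z^2_+$, and hence also $cp<cs<cr$. The parallelogram with vertices $q,p,s,r$ contains $\bar y$. Its diagonal from $q$ to $s$ divides it into two unimodular triangles, with vertices $p,q,s$ and $q,s,r$. Both have width less than $cr-cp$, and one of them contains $\bar y$, a contradiction. ∎

### 2.2 Valid inequalities from a reduced triangle

Let $a^+=\max\{a,0\}$. For a reduced triangle $T$ and $t\in\mathbb R$, define

$$
L_T(t,y)=\sum_{v\in\{p,q,r\}}\lambda_v(y)\,(t-cv)^+ .
$$

This is the affine function of $y$ that agrees with $(t-cy)^+$ at the vertices of $T$.

**Lemma 2.2.** *Let $T$ be a reduced triangle and let $t\in\mathbb R$. Then*

$$
L_T(t,y)\le (t-cy)^+\qquad\text{for all }y\in\mathbb Z^2_+ . \tag{2}
$$

*Consequently, $w\ge L_T(t,y)$ is valid for $Q(t,\infty)$, and $0\ge L_T(t,y)$ is valid for $P_\ge(t)$.*

*Proof.* Let $y\in\mathbb Z^2_+$. Then $y=q+j(p-q)+k(r-q)$, where $j=\lambda_p(y)$ and $k=\lambda_r(y)$ are integers. If $j,k\ge1$, the identity

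$$
(j+k-1)(p+r-q)=y+(k-1)p+(j-1)r \tag{3}
$$

shows that $p+r-q\in\mathbb Z^2_+$. As $T$ is reduced, we conclude that

$$
cp<cq<cr\quad\Longrightarrow\quad j\le0\ \text{ or }\ k\le0. \tag{4}
$$

*Case 1: $t\le cq$.* Here $L_T(t,y)=j(t-cp)^+$, so we may assume that $j\ge1$ and $t>cp$. Then $cp<cq$, and (4) gives $k(cr-cq)\le0$. Using also $t-cq\le0$ and $j\ge1$, we obtain

$$
t-cy=(t-cq)+j(cq-cp)-k(cr-cq)\ \ge\ j(t-cq)+j(cq-cp)=j(t-cp).
$$

*Case 2: $t\ge cq$.* Subtract the identity $\sum_v\lambda_v(y)(t-cv)=t-cy$ from (2). Since $a^+-a=(-a)^+$, inequality (2) is equivalent, for any $t$, to

$$
\sum_{v}\lambda_v(y)\,(cv-t)^+\le(cy-t)^+. \tag{5}
$$

In the present case the left-hand side is $k(cr-t)^+$, so we may assume that $k\ge1$ and $cr>t$. Then $cq<cr$, and (4) gives $j(cq-cp)\le0$. As before,

$$
cy-t=(cq-t)+k(cr-cq)-j(cq-cp)\ \ge\ k(cq-t)+k(cr-cq)=k(cr-t).
$$

This proves (2). The points that generate $Q(t,\infty)$ satisfy $w\ge(t-cy)^+$, and those that generate $P_\ge(t)$ satisfy $(t-cy)^+=0$. As $L_T(t,\cdot)$ is affine, the last claim follows. ∎

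## 3 The convex hull of $S$

We next split a given vector $\bar x$ among the vertices of a triangle. We use the max-flow min-cut theorem [5]: in a finite network with nonnegative real capacities, the maximum value of a flow from the source to the sink equals the minimum capacity of a cut separating them.

**Lemma 3.1.** *Let $V$ be a finite set, let $\mu_v>0$ and $d_v\in\mathbb R$ for $v\in V$, and assume that $\sum_v\mu_v=1$. Suppose that $\bar x\le u$ and*

$$
\bar x(I)\ge\sum_{v\in V}\mu_v\big(d_v-u(M\setminus I)\big)^+\qquad\text{for all }I\subseteq M, \tag{6}
$$

*including $I=\emptyset$. Then there are vectors $x^v$ with $0\le x^v\le u$, $x^v(M)\ge d_v$ and $\sum_v\mu_vx^v=\bar x$.*

*Proof.* Applying (6) to singletons gives $\bar x\ge0$. Form a network with the following arcs, for all $v\in V$ and $i\in M$:

- from the source to $v$, with capacity $\mu_vd_v^+$;
- from $v$ to $i$, with capacity $\mu_vu_i$;
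- from $i$ to the sink, with capacity $\bar x_i$.

Consider a cut, and let $I$ be the set of nodes of $M$ on its source side. A node $v$ contributes $\mu_vd_v^+$ to the cut if it is on the sink side, and $\mu_vu(M\setminus I)$ otherwise. The capacity of the cut is therefore at least

$$
\bar x(I)+\sum_v\mu_v\min\{d_v^+,\,u(M\setminus I)\}\ \ge\ \sum_v\mu_vd_v^+ .
$$

Here we used (6) and the identity $(d-a)^++\min\{d^+,a\}=d^+$ for $a\ge0$.

Hence some flow saturates all arcs leaving the source. Write its value on the arc $(v,i)$ as $\mu_vx^v_i$. Then $0\le x^v\le u$, $x^v(M)=d_v^+\ge d_v$ and $\sum_v\mu_vx^v\le\bar x$. Finally, since $\bar x_i\le u_i=\sum_v\mu_vu_i$, we can raise the entries $x_i^v$ continuously towards $u_i$ until $\sum_v\mu_vx_i^v=\bar x_i$ for each $i$. ∎

We can now prove the main result.

**Theorem 3.2.** *The description (1) holds. Moreover, if $\bar x\le u$ and $\bar y$ lies in a reduced triangle $T$, then $(\bar x,\bar y)\in\operatorname{conv}(S)$ if and only if*

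$$
\bar x(I)\ge L_T(b_I,\bar y)\qquad\text{for all }I\subseteq M. \tag{7}
$$

*Proof.* Let $R$ denote the right-hand side of (1). It is convex and contains $S$, so $\operatorname{conv}(S)\subseteq R$. By Lemma 2.2, every point of $R$ satisfies (7) for every reduced triangle $T$.

Now suppose that $\bar x\le u$, that $\bar y$ lies in a reduced triangle $T$, and that (7) holds. Let $V$ be the set of vertices $v$ of $T$ with $\lambda_v(\bar y)>0$, and put $\mu_v=\lambda_v(\bar y)$ and $d_v=b-cv$. Then (7) is exactly (6). The vectors given by Lemma 3.1 satisfy $(x^v,v)\in S$, and

$$
(\bar x,\bar y)=\sum_{v\in V}\mu_v\,(x^v,v)\in\operatorname{conv}(S).
$$

This proves the second claim. Every $(\bar x,\bar y)\in R$ has $\bar x\le u$ and $\bar y\ge0$, so Lemma 2.1 provides a triangle $T$ to which this argument applies. Thus $R\subseteq\operatorname{conv}(S)$. ∎

## 4 Facets and separation

### 4.1 The facets of $\operatorname{conv}(S)$

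As in [4], the variable bounds and the inequality $x(M)+cy\ge b$ are called *trivial*. The next statement contains Theorem 3.11 of [4].

**Corollary 4.1.** *Up to positive scaling, each nontrivial facet-defining inequality of $\operatorname{conv}(S)$ has one of the following forms:*

*(i) $\gamma y\ge\beta$, where this inequality defines a facet of $P_\ge(b_\emptyset)$;*

*(ii) $x(I)+\gamma y\ge\beta$, where $\emptyset\ne I\subseteq M$ and $w+\gamma y\ge\beta$ defines a facet of both $Q(b_I,\infty)$ and $Q(b_I,u(I))$.*

*Proof.* The convex hull of the mixed-integer points of a rational polyhedron is a polyhedron (Meyer [9]), so all the sets in the statement are polyhedra. They are full-dimensional, since for large $y$ the continuous variables may take any values within their bounds.

Substituting the facet descriptions of $P_\ge(b_\emptyset)$ and $Q(b_I,\infty)$ into (1) gives a finite linear system for $\operatorname{conv}(S)$. This system must contain a positive multiple of every facet-defining inequality. A nontrivial one is therefore of type (i), or has the form $\alpha x(I)+\gamma y\ge\beta$, where $\alpha w+\gamma y\ge\beta$ defines a facet of $Q(b_I,\infty)$.

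In the latter case $\alpha\ge0$, as $w$ can be increased freely. If $\alpha=0$, the inequality holds on the projection of $Q(b_I,\infty)$ to the $y$-space, which is $\mathbb R^2_+$. It is then implied by $y\ge0$ and cannot define a nontrivial facet. So we may scale to get $\alpha=1$.

The linear map $(x,y)\mapsto(x(I),y)$ sends $\operatorname{conv}(S)$ into $Q(b_I,u(I))\subseteq Q(b_I,\infty)$. It sends the affine hull of the facet onto the plane $w+\gamma y=\beta$. Thus $w+\gamma y\ge\beta$ is valid for $Q(b_I,u(I))$ and tight on a two-dimensional subset of it. ∎

We also recover Theorems 4.4 and 4.1 of [4]. Let $P_\le(t)=\operatorname{conv}\{y\in\mathbb Z^2_+:cy\le t\}$.

**Corollary 4.2.** *For positive rational $b$ and $h$,*

*(a) $Q(b,h)=Q(b,\infty)\cap\{(w,y):w\le h\}\cap(\mathbb R\times P_\ge(b-h))$;*

*(b) $\operatorname{conv}\{y\in\mathbb Z^2_+:b-h\le cy\le b\}=P_\ge(b-h)\cap P_\le(b)$.*

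*Proof.* Part (a) is (1) with $m=1$. In (b), the left-hand side is clearly contained in the right-hand side. Conversely, let $\bar y$ belong to the right-hand side, and take a reduced triangle containing it. Inequality (2) with $t=b-h$ and inequality (5) with $t=b$ give

$$
\sum_v\lambda_v(\bar y)(b-h-cv)^+\le0\qquad\text{and}\qquad\sum_v\lambda_v(\bar y)(cv-b)^+\le0.
$$

Hence every vertex $v$ with $\lambda_v(\bar y)>0$ satisfies $b-h\le cv\le b$. ∎

### 4.2 Separation

The description (1) involves $2^m$ relaxations. It was conjectured in [4, Section 5] that, for a given point, only $m+1$ nested ones need to be examined. This follows from the convexity of $L_T(t,\bar y)$ in $t$. The relaxation for the empty set is understood to be $P_\ge(b_\emptyset)$.

**Theorem 4.3.** *Let $\bar x\le u$, with the variables indexed so that $\bar x_1/u_1\ge\dots\ge\bar x_m/u_m$, and let $I_k=\{k,\dots,m\}$. Then $(\bar x,\bar y)\in\operatorname{conv}(S)$ if and only if $\bar y\in P_\ge(b_\emptyset)$ and $(\bar x(I_k),\bar y)\in Q(b_{I_k},\infty)$ for $k=1,\dots,m$.*

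*Proof.* Necessity follows from (1). For sufficiency, note that $\bar y\ge0$, and take a reduced triangle $T$ containing $\bar y$. The function $\psi(z)=L_T(b_\emptyset+z,\bar y)$ is convex, because the weights $\lambda_v(\bar y)$ are nonnegative. Since $b_I=b_\emptyset+u(I)$, condition (7) reads $\bar x(I)\ge\psi(u(I))$. By Lemma 2.2 it holds for the sets $I_1,\dots,I_m$ and $\emptyset$.

Let $I\subseteq M$ be arbitrary, let $\theta$ be a subgradient of $\psi$ at $u(I)$, and put $J=\{i:\bar x_i<\theta u_i\}$. Then $J$ is one of $I_1,\dots,I_m,\emptyset$, and it minimizes $\bar x(J)-\theta u(J)$ over all subsets of $M$. Therefore

$$
\bar x(I)-\theta u(I)\ \ge\ \bar x(J)-\theta u(J)\ \ge\ \psi(u(J))-\theta u(J)\ \ge\ \psi(u(I))-\theta u(I).
$$

So (7) holds for every $I$, and Theorem 3.2 applies. ∎

Each of these $m+1$ relaxations is either an orthant or a set whose facets can be listed in polynomial time by [1]. Theorem 4.3 thus gives a polynomial-time separation algorithm for $\operatorname{conv}(S)$ that does not use the ellipsoid method.

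## 5 Concluding Remarks

Sections 2 and 3 do not use the signs of $b$ and $c$. They use only two properties of the orthant: it is a union of unit squares, and it is convex. Indeed, (3) expresses $p+r-q$ as a convex combination of $y$, $p$ and $r$. The same proof therefore gives (1) when $y$ is restricted, both in $S$ and in the relaxations, to a two-dimensional box with integral bounds.

Lemma 3.1 does not depend on the number of integer variables. The dimension matters only in Section 2, which places each point in a lattice simplex satisfying (2) for all $t$ at once. With three integer variables such a simplex need not exist. Otherwise our argument would give the analogue of (1), whereas Proposition 5.4 of [4] exhibits a facet with two distinct positive coefficients on the continuous variables.
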